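# Which First-Order Constraints Can Be Tested from Example Data? A Classification of All Quantifier Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many uniformly random tuples are needed to distinguish a relation of known size $n$ that satisfies a constraint from one that needs $\varepsilon n$ insertions and deletions to satisfy it. A constraint is a sentence of tuple relational calculus with $=$, $<$ and constants over the rationals. The sentence and $\varepsilon$ are fixed, and only examples are counted. We show that the worst case over the sentences with a given quantifier prefix is of one of three kinds. For $\exists^*\forall^k$ it is $O(n^{1-1/k})$, which is tight for $k\ge2$. For $\exists^*\forall\exists^j$ with $j\ge1$ it lies between $\Omega(n/\ln n)$ and $O(n/(\ln n)^{c_0/j})$, where $c_0>0$ is absolute. For every other prefix containing $\forall$ it is $\Theta(n)$. The linear bound holds already for the conjunction of one inclusion dependency and one universal constraint on pairs of tuples, each of which can be tested from $o(n)$ examples.

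## 1 Introduction

A basic question of knowledge discovery is which laws of a large relation can be recognized from a small random part of it. Akutsu and Takasu [3] showed that $O(\sqrt n)$ examples suffice for a functional dependency, and proposed extending their framework to more general logical formulae. Kivinen and Mannila [13] obtained $O(n^{1-1/k})$ for sentences with $k$ universal quantifiers, and also considered universal-existential sentences.

Both upper bounds come from finding a counterexample in the sample. This approach breaks down when an existential quantifier follows a universal one. A violation is then the *absence* of a tuple, and almost every tuple is absent from a small sample.

In this paper, we allow arbitrary statistical tests and classify all quantifier prefixes by their hardest sentences. The error of a sentence is the fraction of tuples that must be inserted or deleted to make it true. Our main result, Theorem 6, says that for fixed error, *$o(n)$ examples suffice for all sentences with a given prefix if and only if the prefix has the form $\exists^*\forall^*$ or $\exists^*\forall\exists^*$.* These are the Bernays–Schönfinkel–Ramsey and Ackermann classes. They are also the two maximal decidable prefix classes of relational first-order logic with equality [9].

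The class $\exists^*\forall^*$ needs only a short extension of [3, 13]. The main contributions are the other two cases.

- For $\exists^*\forall\exists^*$, we measure how often witnesses appear at several small sampling rates and extrapolate to the rate 1. A few unseen tuples may serve as witnesses for many others, which makes the measurements unstable. We show that substitutes for all such tuples can be learned from the sample.
- For the remaining prefixes, we construct one sentence that needs $\Omega(n)$ examples. Under this sentence, a relation with a single violating tuple can be far from every model, while its samples look like those of a model.

Prefix classes have been studied in models where the tester makes queries. Alon et al. [4] treated dense graphs. Jordan and Zeugmann [11, 12] treated dense relational structures, where they showed that the Ramsey and Ackermann classes are testable and that several other classes are not. Adler, Köhler and Peng [1] used definable expanders to obtain a first-order property of bounded-degree graphs that is not testable with constantly many queries. Testers for database queries appear in [2, 10]. Our methods also draw on the estimation of unseen elements [16, 19] and on the use of property (T) as an obstacle to local repair [5].

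The paper is organized as follows. Section 2 gives the framework, and Section 3 treats $\exists^*\forall^*$. Sections 4 and 5 present and analyze the algorithm for $\exists^*\forall\exists^*$. Section 6 proves the linear lower bound. Section 7 states the classification and compares it with earlier results, and Section 8 concludes.

## 2 Testing from Examples

A relation $T$ is a finite subset of $\mathbb Q^N$, and $n=|T|$. A *sentence* consists of a prefix of quantifiers ranging over the tuples of the relation, followed by a Boolean combination of atoms $u=u'$ and $u<u'$. Here $u$ and $u'$ are attribute values $t[A_i]$ or constants.

**[Definition 1]** The *error* $\varepsilon(T,F)$ is the minimum of $|T\triangle M|/|T|$ over all relations $M$ that satisfy $F$. It is $\infty$ if there is no such $M$.

For a universal sentence, insertions never help, so this is the error of [3]. For other sentences they are needed. Without them, removing one tuple to which all others refer could move the error from 0 to 1.

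**[Definition 2]** A *tester* knows $F$, $\varepsilon$ and $n$, and receives a uniformly random $m$-element subset of $T$. With probability at least $2/3$, it must accept if $T$ satisfies $F$ and reject if $\varepsilon(T,F)\ge\varepsilon$. The least possible $m$ is denoted by $m(F,\varepsilon,n)$.

We put no restriction on the computation of a tester. Throughout, $F$ and $\varepsilon\in(0,1)$ are fixed, $n$ is large, and implied constants may depend on $F$ and $\varepsilon$.

**[Example 1]** A functional dependency has prefix $\forall\forall$. The inclusion dependency $\forall t\exists s\,(t[A_1]=s[A_2])$ has prefix $\forall\exists$, and any finite set of inclusion dependencies can be written with prefix $\forall\exists^*$. A multivalued dependency has prefix $\forall\forall\exists$.

A *$p$-sample* of a set contains each element independently with probability $p$.

**[Lemma 1]**

(a) If a procedure solves the problem from $r$ independent $p$-samples with failure probability at most $1/4$, then $m(F,\varepsilon,n)\le\lceil12rpn\rceil$.

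(b) Let $pn\to\infty$. Consider two random relations of size $n$. Suppose that, with probability $1-o(1)$, the first satisfies $F$ and the second has error at least $\varepsilon$. If their $p$-samples have total variation distance at most $1/4$, then $m(F,\varepsilon,n)>pn/2$.

(Proof) (a) Draw $r$ independent $p$-samples of $\{1,\dots,n\}$, and assign distinct examples at random to the indices that occur. By Markov's inequality, the examples run out with probability at most $1/12$.

(b) With probability $1-o(1)$, a $p$-sample has at least $pn/2$ elements. A tester with $m\le pn/2$ could be run on a random $m$-element subset of it, and would separate the two cases with advantage $1/3-o(1)$. □

The *order type* of a list of values over a set $Q$ records all comparisons among the list, $Q$ and the constants of $F$. "Over $T$" means over the values occurring in $T$. A list of $r=O(n)$ values has $n^{O(r)}$ order types over $T$.

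We use three standard results.

- **Bounded differences** [14]. If changing the $i$th of several independent variables changes $Y$ by at most $d_i$, then $\Pr(|Y-EY|\ge a)\le2\exp(-2a^2/\sum d_i^2)$.
- **Set pairs** [8]. Suppose that $|w_i|\le j$, $|H_i|\le h$, and $w_i\cap H_{i'}=\emptyset$ exactly when $i=i'$. Then there are at most $\binom{h+j}{j}$ pairs $(w_i,H_i)$.
- **Two constants** ([17], applied to a slit disc). There is an absolute $\alpha\in(0,1)$ with the following property. If a polynomial has modulus at most 1 on the unit disc and at most $\theta\le1$ on $[-\frac12,0]$, then it has modulus at most $\theta^\alpha$ on $[0,\frac12]$.

## 3 The Number of Examples for the Prefix $\exists^*\forall^*$

### 3.1 Upper Bound of the Number of Examples

**[Theorem 1]** If $F=\exists c_1\cdots\exists c_l\,\forall t_1\cdots\forall t_k\,\varphi$ with $k\ge1$, then $m(F,\varepsilon,n)=O(n^{1-1/k})$.

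(Proof) For $c\in(\mathbb Q^N)^l$, call a set $U$ *consistent with $c$* if $U\cup\{c_1,\dots,c_l\}$ satisfies $\forall t_1\cdots\forall t_k\,\varphi(c,t_1,\dots,t_k)$. Accept if a $p$-sample is consistent with some $c$. A relation that satisfies $F$ is always accepted.

Suppose that $\varepsilon(T,F)\ge\varepsilon$, and put $\gamma=\varepsilon/(4N(l+1))$. By taking quantiles, choose a set $Q$ of $O(1)$ values, including the constants, such that each open interval of $\mathbb Q\setminus Q$ contains values of at most $\gamma n$ tuples. There are $O(1)$ order types of $c$ over $Q$. Fix one, with representative $c^*$. We may assume that $\emptyset$ is consistent with $c^*$, since otherwise this type cannot cause acceptance.

Remove from $T$ every tuple with a value in an interval that contains a value of $c^*$. This removes at most $\varepsilon n/4$ tuples; call the rest $T'$. A subset of $T'$ is consistent either with all $c$ of this type or with none.

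Take a maximal family of disjoint inconsistent subsets of $T'$ of size at most $k$. Deleting them from $T'$ and inserting $c^*$ gives a model of $F$. Hence the family has at least $\varepsilon n/(2k)$ members. The sample contains none of them with probability at most $\exp(-p^k\varepsilon n/(2k))$. Take $p$ to be a large constant times $n^{-1/k}$, sum over the types, and apply Lemma 1(a). □

### 3.2 Lower Bound of the Number of Examples

**[Theorem 2]** For $k\ge2$, some sentence with prefix $\forall^k$ has $m(F,\varepsilon,n)=\Omega(n^{1-1/k})$ for some $\varepsilon>0$.

(Proof) Let $F$ say that no $k$ distinct tuples agree on $A_1$. For each $g=1,\dots,\lfloor n/k\rfloor$, choose bits $x_1,\dots,x_k$. For each $i$, insert $(g,i)$ if $x_i=1$, and insert $(g+\frac{i}{k+1},i)$ otherwise. Pad to size $n$ with fixed tuples having new, distinct values.

In the first relation, the bits of each group are uniform subject to having an odd number of zeros. Then $F$ holds. In the second, the number of zeros is even. Then the error is at least $1/(k2^k)$ with probability $1-o(1)$.

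Any $k-1$ bits of a group are uniform in both cases. Thus the $p$-samples have distance at most $p^kn$. Apply Lemma 1(b) with $p=(4n)^{-1/k}$. □

## 4 An Algorithm to Test a Sentence with Prefix $\exists^*\forall\exists^*$

In this section and in Section 5.2, we fix $j\ge1$ and
$$F=\exists c_1\cdots\exists c_l\,\forall t\,\exists s_1\cdots\exists s_j\ \varphi(c,t,s).$$

### 4.1 Seeds and Witnesses

For $c\in(\mathbb Q^N)^l$, a *$c$-model* is a relation that contains $c_1,\dots,c_l$ and satisfies $\forall t\exists s\,\varphi(c,t,s)$. A finite union of $c$-models is a $c$-model. A tuple is *viable* for $c$ if it belongs to a $c$-model.

The order automorphisms of $\mathbb Q$ that fix the constants have finitely many orbits on pairs $(c,t)$, namely the order types. Hence viability depends only on the order type of $(c,t)$. Moreover, every viable tuple belongs to a $c$-model of size at most a constant $m_0=m_0(F)$. All the notions below depend on $c$, which we omit from the notation.

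**[Definition 3]** A *seed* of level $i$ is an assignment of viable tuples, not necessarily from $T$, to $i$ of the variables $s_1,\dots,s_j$.

Let $B$ be a seed and let $t\in T$ be viable. Consider the assignments of viable tuples of $T$ to the other $j-i$ variables that make $\varphi$ true. Each uses a set $w\subset T$ of at most $j-i$ tuples, and $W_t(B)$ denotes the family of these sets. If $t$ is not viable, $W_t(B)$ is the empty family. For a set $\mathcal B$ of seeds, put $W_t(\mathcal B)=\bigcup_{B\in\mathcal B}W_t(B)$.

**[Definition 4]** A set $X\subset T$ *supports* $t$ via $\mathcal B$ if it contains a member of $W_t(\mathcal B)$. Let $f_{\mathcal B}(X)$ be the fraction of the tuples of $T$ that $X$ supports. Let $G_{\mathcal B}(q)$ be the expectation of $f_{\mathcal B}(X)$ for a $q$-sample $X$ of $T$.

**[Lemma 2]** Suppose that $\mathcal B$ contains the empty seed. If $T$ is a $c$-model, then $G_{\mathcal B}(1)=1$. If $G_{\mathcal B}(1)\ge1-\eta>0$, then $\varepsilon(T,F)=O(\eta+|\mathcal B|/n)$.

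(Proof) The first claim is immediate. For the second, $T$ supports all but at most $\eta n$ of its tuples. Delete the tuples that are not viable; these are unsupported. For each viable unsupported tuple, and for each tuple occurring in a seed, insert a $c$-model of size at most $m_0$ containing it. Insert one more such $c$-model, so that $c_1,\dots,c_l$ are present. Every tuple now has witnesses, so the result is a $c$-model. □

**[Definition 5]** For a family $W$ of subsets of size at most $j$ of a finite set, let $g_W(q)$ be the probability that a $q$-sample contains a member of $W$. Let $\mathcal G_j$ be the convex hull of all the polynomials $g_W$.

Note that $G_{\mathcal B}\in\mathcal G_j$.

### 4.2 An Algorithm

Let $C_0\ge1$ be the absolute constant of Lemma 4 below, and put
$$p=(\ln n)^{-1/(2C_0j)},\qquad h=\lceil(\ln n)^2\rceil,\qquad \theta_i=n^{-(10j)^{i-j-1}}\quad(0\le i\le j).$$
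Thus $1/p$ and $h$ are polylogarithmic, and each $1/\theta_i$ is a positive power of $n$. Also, $\theta_{i+1}=\theta_i^{10j}$ and $\theta_j\ge n^{-1/10}$.

Draw four independent $p$-samples $S_1,\dots,S_4$. For a set $\mathcal C$ of seeds, define
$$\Psi(\mathcal C)=\sum_{t\in S_1}\Pr(\text{a }(1/h)\text{-sample of }S_2\text{ supports }t\text{ via }\mathcal C).$$
Fix a grid of $O(1/\theta_0)$ points covering $[p/2,p]$ with spacing at most $\theta_0p$. For each grid point $q$, draw a $(q/p)$-sample $X_q$ of $S_4$. It is a $q$-sample of $T$.

**Procedure TestSentence.** For each $c\in(\mathbb Q^N)^l$, do the following.

1. For each $i=1,\dots,j$, start with $\mathcal B_i=\emptyset$. While some seed of level $i$ would increase $\Psi(\mathcal B_i)$ by at least $\theta_i^2n$, add it to $\mathcal B_i$. Let $\mathcal B_0$ consist of the empty seed, and put $\mathcal B=\bigcup_{i=0}^j\mathcal B_i$.
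2. For each grid point $q$, compute
$$\hat G(q)=\frac1{pn}\,|\{t\in S_3: X_q\text{ supports }t\text{ via }\mathcal B\}|.$$
3. Accept if some $G\in\mathcal G_j$ satisfies $G(1)=1$ and $|G-\hat G|\le5\theta_0$ on the grid.

Reject if no $c$ leads to acceptance.

Since $0\le\Psi\le n$, we have $|\mathcal B_i|\le\theta_i^{-2}$.

We fix the choices in Step 1 as follows. The order type of $(c,\mathcal B)$ over $S_1\cup S_2$ is chosen as a function of the order type of $c$ over $S_1\cup S_2$. New values in $\mathcal B$ are spaced evenly in the gaps between the values of $c$, $S_1$, $S_2$ and the constants, with unit spacing in unbounded gaps.

On each of the $n^{O(1)}$ order types of $c$, the values in $\mathcal B$ are then affine functions of $c$. Comparing these functions and the coordinates of $c$ with the values in $T$ gives $n^{O(1)}$ hyperplanes in the fixed dimension $lN$. Therefore:

(∗) For given $S_1$ and $S_2$, the pair $(c,\mathcal B)$ takes only $n^{O(1)}$ order types over $T$.

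## 5 The Number of Examples for the Prefix $\exists^*\forall\exists^*$

### 5.1 Preliminaries

We first show that a member of $\mathcal G_j$ can be extrapolated from small rates. The counting argument in Lemma 3 adapts Razborov's proof of Håstad's switching lemma [18].

**[Lemma 3]** If $G\in\mathcal G_j$, $0<q\le1$ and $r\ge0$, then $|G^{(r)}(q)|/r!\le(8j/q)^r$.

(Proof) It suffices to treat $G=g_W$. Let $f(X)$ indicate that $X$ contains a member of $W$, and put
$$\Delta_Zf(X)=\sum_{Z'\subset Z}(-1)^{|Z\setminus Z'|}f((X\setminus Z)\cup Z').$$
This does not depend on $X\cap Z$. Differentiating the multilinear extension of $f$ gives, for a $q$-sample $X$,
$$\frac{G^{(r)}(q)}{r!}=\sum_{|Z|=r}E\,\Delta_Zf(X)=q^{-r}E\sum_{Z\subset X,\ |Z|=r}\Delta_Zf(X).$$
Since $|\Delta_Zf|\le2^r$, it remains to show that, for each $X$, the last sum has at most $(4j)^r$ nonzero terms.

If $\Delta_Zf(X)\ne0$, then the function $Z'\mapsto f((X\setminus Z)\cup Z')$ has degree $r$. So every decision tree for it has a branch that queries all of $Z$.

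Order $W$ and the ground set, and consider the following tree. In each round, take the first $w\in W$ with $w\subset X$ that has no element already answered "absent". If there is none, output 0. Otherwise, query the unqueried elements of $w\cap Z$. Output 1 if all of $w\cap Z$ is present, and start another round if not.

A round without queries ends the computation. On a branch that queries all of $Z$, record for each query its position in $w$, its answer, and whether it ends its round. From $X$ and this record we can replay the branch and recover $Z$. There are at most $(4j)^r$ records. □

**[Lemma 4]** There is an absolute constant $C_0\ge1$ with the following property. If $G,\tilde G\in\mathcal G_j$, $0<p\le\frac12$, and $|G-\tilde G|\le\theta\le1$ on $[p/2,p]$, then
$$|G(1)-\tilde G(1)|\le4\,\theta^{\,p^{C_0j}}.$$

(Proof) Put $\rho=1/(16j)$ and $P=(G-\tilde G)/4$. By Lemma 3, $|P(z)|\le1$ on the complex disc $|z-q|\le\rho q$ for every $q\in(0,1]$.

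Suppose that $p\le q\le1$ and $|P|\le\theta'\le1$ on $[p/2,q]$. The two-constants theorem, applied to this disc, gives $|P|\le(\theta')^\alpha$ on $[p/2,(1+\rho/2)q]$. Starting from $q=p$, we reach 1 in $K=O(j\ln(1/p))$ steps, with an absolute implied constant. Hence $|P(1)|\le\theta^{\alpha^K}$, and $\alpha^K\ge p^{C_0j}$ for a suitable $C_0$. □

### 5.2 Upper Bound of the Number of Examples

**[Definition 6]** A set $Z\subset T$ is *blocked* in a family $W$ if some $H\subset T\setminus Z$ with $|H|\le h$ meets every member of $W$. A seed $B$ is *new* for $t$ if some member of $W_t(B)$ is blocked in $W_t(\mathcal B)$, where $\mathcal B$ is the result of Step 1.

Being blocked is preserved when $Z$ or $W$ is made smaller. The next lemma says that the learned seeds can stand in for any other nonempty seed, including seeds made of unseen tuples.

**[Lemma 5]** With probability $1-o(1)$, for every $c$ and every $1\le i\le j$, each seed of level $i$ is new for at most $2\theta_in$ tuples.

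(Proof) Before drawing the samples, consider any $c$, any set $\mathcal C$ of at most $\theta_i^{-2}$ seeds of level $i$, and any seed $B$ of level $i$. Put $L=\lceil\theta_i^5n\rceil$. Choose a maximal partial map $t\mapsto w_t$, with domain $U\subset T$, such that

- $w_t\in W_t(B)$, and $w_t$ is blocked in $W_t(\mathcal C)$;
- no tuple lies in $w_t$ for more than $L$ tuples $t\in U$.

Make this choice as a function of the order type of $(c,\mathcal C,B)$ over $T$. There are $\exp(O(\theta_i^{-2}\ln n))$ such types.

Suppose that $|U|\ge\theta_in$. Let $Y$ count the tuples $t\in U\cap S_1$ with $w_t\subset S_2$. Then $EY\ge p^{j+1}\theta_in$. As a function of the membership variables of $S_1$ and $S_2$, $Y$ has bounded differences whose squares sum to at most $n+jLn=O(\theta_i^5n^2)$. Hence
$$\Pr\left(Y<\tfrac12p^{j+1}\theta_in\right)\le2\exp(-\Omega(p^{2j+2}\theta_i^{-3})).$$
By a union bound, with probability $1-o(1)$ this event occurs for no $i$ and no type. Assume so from now on.

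For each $t$ counted by $Y$, a $(1/h)$-sample of $S_2$ contains $w_t$ and misses its blocking set with probability at least $h^{-j}(1-1/h)^h\ge h^{-j}/4$. In that case it supports $t$ via $B$ but not via $\mathcal C$. Thus
$$\Psi(\mathcal C\cup\{B\})-\Psi(\mathcal C)\ge\tfrac18p^{j+1}h^{-j}\theta_in>\theta_i^2n.$$
By the stopping rule of Step 1, we must therefore have $|U|<\theta_in$ when $\mathcal C=\mathcal B_i$.

Take $\mathcal C=\mathcal B_i$. Let $I$ be the set of tuples that lie in $w_t$ for exactly $L$ tuples $t$, so that $|I|\le j\theta_i^{-5}$. Suppose that $t\notin U$ and that $B$ is new for $t$ because of $w\in W_t(B)$. Then $w$ is also blocked in $W_t(\mathcal B_i)$. By maximality, $w$ contains some $u\in I$.

For $i=j$ this is impossible, since $w=\emptyset$, and the claim follows. For $i<j$, extend $B$ by assigning $u$ to a variable that it occupies in the assignment giving $w$. The resulting seed $B'$ has level $i+1$. It is new for $t$, because $W_t(B')$ contains a subset of $w$. There are at most $j|I|$ such seeds. By downward induction on $i$, the number of tuples for which $B$ is new is at most
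$$\theta_in+j^2\theta_i^{-5}\cdot2\theta_{i+1}n\le2\theta_in.\qquad\square$$

**[Lemma 6]** With probability $1-o(1)$, $|\hat G(q)-G_{\mathcal B}(q)|\le5\theta_0$ for every $c$ and every grid point $q$.

(Proof) Fix $S_1$ and $S_2$ for which the conclusion of Lemma 5 holds. By (∗), it suffices to prove failure probability $n^{-\omega(1)}$ for one $c$ and one $q$. Write $X=X_q$.

For each $t\in T$ and $0\le i\le j$, choose a minimal subfamily $K_{t,i}\subset W_t(\mathcal B_i)$ with the following property: every set of at most $h$ tuples that meets all members of $K_{t,i}$ meets all members of $W_t(\mathcal B_i)$. Then no member of $W_t(\mathcal B_i)$ is blocked in $K_{t,i}$. By minimality, each $w\in K_{t,i}$ is missed by a set of size at most $h$ that meets all other members. The set-pairs theorem gives $|K_{t,i}|\le\kappa:=\binom{h+j}j$, which is polylogarithmic.

Let $W$ be one of the families $K_{t,i}$ or $W_t(\mathcal B)$, and let $Z$ be a set that is not blocked in $W$. Either $Z$ contains a member of $W$, or we can greedily choose $\lfloor h/j\rfloor$ members of $W$ that are disjoint outside $Z$. So the probability that $X$ contains $Z$ but no member of $W$ is at most
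$$(1-q^j)^{\lfloor h/j\rfloor}=\exp(-\Omega((\ln n)^{3/2})).$$
Hence the following event $\mathcal E$ has probability $1-n^{-\omega(1)}$: for each of these $O(n)$ families, if $X$ contains an unblocked set of size at most $j$, then $X$ contains a member.

Let $I_i$ be the set of tuples that lie in $\bigcup K_{t,i}$ for more than $\theta_i^3n$ tuples $t$. Then $|I_i|\le j\kappa\theta_i^{-3}$ and $I_j=\emptyset$. Call $t$ *exceptional* if, for some $i<j$, some proper extension of a seed in $\mathcal B_i$ by tuples of $I_i$ is new for $t$. By Lemma 5, the fraction of exceptional tuples is at most
$$\sum_{i<j}\theta_i^{-2}(1+j\kappa\theta_i^{-3})^j\cdot2\theta_{i+1}\le\theta_0.$$

Let $\tilde f(X)$ be the fraction of tuples $t$ such that $w\setminus I_i\subset X$ for some $i$ and some $w\in K_{t,i}$. We claim that on $\mathcal E$,
$$0\le\tilde f(X)-f_{\mathcal B}(X)\le\theta_0.$$

If $X$ supports $t$ via $\mathcal B_i$, then by $\mathcal E$ it contains a member of $K_{t,i}$. So $\tilde f$ counts $t$.

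Conversely, suppose that $\tilde f$ counts a nonexceptional $t$ because of $w\in K_{t,i}$. If $w\cap I_i=\emptyset$, then $X$ supports $t$. Otherwise, extend the seed that gave $w$ by all the variables assigned to tuples of $I_i$. The resulting seed $B'$ satisfies $w\setminus I_i\in W_t(B')$, and it is not new for $t$. Thus $w\setminus I_i$ is not blocked in $W_t(\mathcal B)$, and by $\mathcal E$ the set $X$ supports $t$. This proves the claim.

The bounded differences of $\tilde f$ are each at most $(j+1)\theta_0^3$, and their sum is at most $(j+1)j\kappa$. Hence $|\tilde f-E\tilde f|\le\theta_0$ except with probability $2\exp(-\Omega(1/(\kappa\theta_0)))=n^{-\omega(1)}$. The claim also gives $|E\tilde f-G_{\mathcal B}(q)|\le2\theta_0$.

Finally, for given $X$, bounded differences over $S_3$ give $|\hat G(q)-f_{\mathcal B}(X)|\le\theta_0$ except with probability $2\exp(-2\theta_0^2p^2n)$. Adding these three errors to that of the claim gives $5\theta_0$. □

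**[Theorem 3]** There is an absolute constant $c_0>0$ such that every sentence with prefix $\exists^l\forall\exists^j$, $j\ge1$, has $m(F,\varepsilon,n)=O(n/(\ln n)^{c_0/j})$.

(Proof) Assume the conclusion of Lemma 6. If $T$ satisfies $F$, it is a $c$-model for some $c$. By Lemma 2, Step 3 accepts with $G=G_{\mathcal B}$.

Conversely, suppose that Step 3 accepts with $c$ and $G$. Then $|G-G_{\mathcal B}|\le10\theta_0$ on the grid. By Lemma 3 with $r=1$, we have $|G-G_{\mathcal B}|\le42j\theta_0$ on $[p/2,p]$. Since $p^{C_0j}=(\ln n)^{-1/2}$, Lemma 4 gives
$$1-G_{\mathcal B}(1)\le\exp(-\Omega(\sqrt{\ln n})).$$
Also $|\mathcal B|=O(n^{1/5})$. Lemma 2 now gives $\varepsilon(T,F)=o(1)$. Apply Lemma 1(a), with $c_0=1/(2C_0)$. □

### 5.3 Lower Bound of the Number of Examples

The next proof follows the generating-function approach to subsampling used in [16].

**[Theorem 4]** For $F=\forall t\exists s\,(t[A_1]=s[A_2])$ on three attributes and some $\varepsilon>0$, we have $m(F,\varepsilon,n)=\Omega(n/\ln n)$.

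(Proof) Let $\Phi(z)=(1-z)^8e^{-1/(1-z)}=\sum a_iz^i$. On the open unit disc, $\mathrm{Re}\,\frac1{1-z}\ge\frac12$. So the first four derivatives of $\Phi$ are bounded there, and $a_i=O(i^{-4})$. Letting $z\to1$ gives $\sum a_i=\sum ia_i=0$.

Normalize the positive and negative parts of $(a_i)$ to probability distributions $\mu^+$ and $\mu^-$. They have a common mean $\nu$ and finite variances. Since $a_0>0$, we have $\mu^-(0)=0<\mu^+(0)$.

Put $r=\lfloor n/(2+2\nu)\rfloor$. Draw $Y_1,\dots,Y_r$ independently, all from $\mu^-$ or all from $\mu^+$. For each $v\le r$, create one tuple beginning with $(v,0)$ and $Y_v$ tuples beginning with $(0,v)$. Pad to size $n$ with tuples beginning with $(0,0)$. The number of padding tuples is $\lfloor n/2\rfloor+R$ with $ER^2=O(n)$, so padding is possible with probability $1-o(1)$. Let the third attribute be a uniformly random numbering of the tuples.

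Under $\mu^-$, $F$ holds. Under $\mu^+$, each $v$ with $Y_v=0$ needs its own insertion or deletion. So the error is $\Omega(1)$ with probability $1-o(1)$.

Let $p=1/(4\ln n)$. Because of the random numbering, it suffices to compare the numbers of sampled tuples of each kind. For the kind $(0,v)$, the difference of the two generating functions is a constant times
$$\Phi(1-p+pz)=p^8(1-z)^8e^{-1/(p(1-z))}.$$
This function and its first two derivatives are $O(e^{-1/(2p)})=O(n^{-2})$ on the disc. So its coefficients have absolute sum $O(n^{-2})$. All these kinds together contribute distance $O(1/n)$.

The binomial distributions with parameters $(a,p)$ and $(a+1,p)$ have distance $O(\sqrt{p/a})$. Thus, in both cases, the sampled padding count can be replaced by an independent binomial variable with parameters $(\lfloor n/2\rfloor,p)$. This costs distance $O(E|R|\sqrt{p/n})+\Pr(|R|>n/4)=o(1)$. Apply Lemma 1(b). □

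## 6 A Sentence That Requires Linearly Many Examples

The sentence describes a square grid in which each row defines a connected double cover of a graph. A sample will not reveal whether the covers are connected. Expansion will make disconnected covers expensive to repair. The notation of this section is independent of Sections 4 and 5.

### 6.1 The Sentence

The group $\Gamma=SL_3(\mathbb Z)$ is finitely presented [15]. Let $\Sigma$ be a sufficiently large ball about the identity in a word metric. Then $\Sigma$ is a finite symmetric generating set, and the valid relations $gg'=g''$ among its elements present $\Gamma$.

The group also has Kazhdan's property (T) [6]. We use the following standard consequence.

**(T)** There is $\lambda\in(0,1]$ such that, whenever $\Gamma$ acts transitively on a finite set and $Y$ consists of half of its points, some $g\in\Sigma$ has $|gY\setminus Y|\ge\lambda|Y|$.

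We write axioms in two variables $x,y$. The function symbols are a unary $\sigma$, a binary $\oplus$, a unary symbol $g$ for each $g\in\Sigma$, and $\{0,1\}$-valued symbols $a,a_g,b_g,z_g,w$. Sums of bits are taken modulo 2, and $[\cdot]$ denotes a truth value. For all $g,g'\in\Sigma$, the axioms are as follows.

(A1) $\sigma(x)\oplus y=\sigma(x\oplus y)$.

(A2) $a(\sigma(x),y)=a(x,y)+[x=y]+[x=0]$, and $a_g(\sigma(x),y)=a_g(x,y)+[x=y]+[x=g(y)]$.

(A3) If $y\ne0$, then $a_g(y,y)\ne a_g(0,y)$ for at least one $g\in\Sigma$.

(A4) $\mathrm{id}(x)=x$. If $g''=gg'\in\Sigma$, then $g''(x)=g(g'(x))$ and $b_{g''}(x,y)=b_g(g'(x),y)+b_{g'}(x,y)$.

(A5) $\sum_g(z_g(x)+z_g(g^{-1}(x)))=0$, and $\sum_gz_g(0)=1$.

(A6) If $z_g(x)=1$, then
$$w(x,y)+w(g(x),y)=b_g(x,\sigma(y))+[y\ne0]\,b_g(x,y)+[x=y=0].$$

The relation has one attribute for each term built from these function symbols and variables that occurs in the axioms, including $x$ and $y$. It has four more attributes: $\sigma(\sigma(x))$, $x'$, $y'$ and $\mathit{flag}$. A tuple is *active* if its flag is 1.

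**[Definition 7]** $F^*$ is the conjunction of the following conditions.

- In each active tuple, the bit attributes lie in $\{0,1\}$ and the stored values satisfy (A1)–(A6). Moreover, $(x',y')$ equals $(\sigma(x),y)$ if $x\ne y$, and equals $(\sigma(\sigma(x)),\sigma(y))$ if $x=y$.
- In any two active tuples, possibly the same, occurrences of a function symbol with equal arguments have equal values. Occurrences of $\sigma$ with equal values have equal arguments.
- For every tuple $t$, there is a tuple $s$ with $s[\mathit{flag},x,y]=t[\mathit{flag},x',y']$.

The first two conditions form a $\forall\forall$ sentence, and the third is an inclusion dependency. Hence $F^*$ can be written with either prefix $\forall\forall\exists$ or $\forall\exists\forall$. It uses only equality and the constants 0 and 1.

In a model of $F^*$, the active tuples define each symbol as a partial function, and $\sigma$ is injective. A *cell* $(x,y)$ is *present* if some active tuple has these two values.

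**[Lemma 7]** If $(x,y)$ is present, then $x$ lies on a cycle $C$ of $\sigma$, and all cells of $C\times\{y\}$ are present. If also $y\in C$, then all cells of $C\times C$ are present.

(Proof) Follow the inclusion dependency from $(x,y)$. This shows that all iterates $\sigma^i(x)$ are defined. By finiteness and injectivity, $x$ lies on a cycle $C$. If $y\notin C$, the steps run through $C\times\{y\}$.

If $y\in C$, identify $C$ with $\mathbb Z_{|C|}$ so that $\sigma$ adds 1. Each step increases $x-y$ by 1, and any $|C|$ consecutive steps increase $y$ by 1. So the steps visit all of $C\times C$. □

**[Lemma 8]** Let $C$ be a cycle of $\sigma$ such that all cells of $C\times C$ are present. For each $y\in C$, the formula
$$g(x,i)=(g(x),\,i+b_g(x,y))$$
defines a transitive action of $\Gamma$ on $C\times\mathbb Z_2$.

(Proof) Summing (A2) over $x\in C$ shows that $0\in C$ and that $g(y)\in C$ for every $y\in C$. By (A4), the formula defines an action.

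Order $C$ as $0,\sigma(0),\sigma^2(0),\dots$. Summing (A2) over the elements preceding $y$ gives
$$a_g(y,y)+a_g(0,y)=[g(y)\text{ precedes }y].$$
By (A3), each $y\ne0$ is moved to an earlier element by some generator. So the action on $C$ is transitive.

Put $H(y)=\sum_g\sum_{x\in C}z_g(x)b_g(x,y)$. By (A5), every function $\psi:C\to\mathbb Z_2$ satisfies
$$\sum_g\sum_{x\in C}z_g(x)\,(\psi(x)+\psi(g(x)))=0.\tag{1}$$
Sum (A6) over the pairs $(g,x)$ with $z_g(x)=1$, and use (1) for $w(\cdot,y)$. This gives $H(\sigma(0))=1$, and $H(\sigma(y))=H(y)$ for $y\ne0$. Hence $H=1$ on $C$.

If the action for $y$ were not transitive, an orbit would be the graph of a function $\psi:C\to\mathbb Z_2$. Then $b_g(x,y)=\psi(x)+\psi(g(x))$, and (1) would give $H(y)=0$. □

### 6.2 Two Random Relations

Let $V=SL_3(\mathbb Z/2^d\mathbb Z)$ and $v=|V|=168\cdot2^{8(d-1)}$. Choose $d$ largest with $v^2\le n$, so that $v^2>2^{-16}n$. The reduction $\Gamma\to V$ is onto. Let $K$ be its kernel.

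The map $\chi(I+2^dB)=B_{12}\bmod2$ is a homomorphism from $K$ onto $\mathbb Z_2$. Thus $\Gamma/\ker\chi$ is a transitive $\Gamma$-set that covers $V$ two-to-one. After labeling each fiber by $\mathbb Z_2$, its action has the form $g(x,i)=(gx,i+\beta_g(x))$.

Call a walk in $V$ along generators *odd* if $\beta$ sums to 1 along it. Odd closed walks exist by transitivity. The product of the generators along such a walk lies in $K\setminus\{I\}$, so it has an entry of absolute value at least $2^d-1$. The length of the walk is therefore $\Omega(d)=\Omega(\ln n)$.

Fix a shortest odd closed walk $x_0,x_1,\dots,x_L=x_0$, with $x_{i+1}=g_ix_i$. By minimality it is a simple cycle, which we call the *marked cycle*. Relabel the fibers so that $\beta$ is 1 on its first step and 0 on its other steps.

Number $V$ as $0,\dots,v-1$ in order of distance from $x_0$, so that $x_0=0$. Interpret the symbols on $V$ as follows.

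- $\sigma(x)=x+1$ and $x\oplus y=x+y$ modulo $v$.
- Each $g$ acts by left multiplication.
- The bits $a$ and $a_g$ are defined by (A2), starting with the value 0 at $x=0$. The recurrences close up because each indicator contributes once. The numbering ensures (A3).
- $z_g(x)=1$ exactly for the steps $(g,x)=(g_i,x_i)$ of the marked cycle. This gives (A5).

Choose $\psi:V\times V\to\mathbb Z_2$ uniformly at random. For $\tau\in\{0,1\}$, put
$$b_g(x,y)=\tau\beta_g(x)+\psi(x,y)+\psi(gx,y).$$
For $x$ on the marked cycle, put
$$w(x,y)=\psi(x,\sigma(y))+[y\ne0]\,\psi(x,y),$$
and put $w(x,y)=0$ for other $x$.

Let $T_\tau$ consist of the resulting $v^2$ active tuples, one for each cell, and $n-v^2$ fixed inactive tuples that refer to themselves. Axiom (A4) holds for both values of $\tau$. Axiom (A6) reduces to $\tau[x=y=0]=[x=y=0]$. Hence $T_1$ satisfies $F^*$, while $T_0$ fails only at the cell $(0,0)$.

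### 6.3 Lower Bound of the Number of Examples

The first part of the next proof is a self-correction argument in the spirit of [7].

**[Lemma 9]** Put $\eta=\lambda/10$. For every $\psi$, we have $\varepsilon(T_0,F^*)\ge2^{-16}\eta^2$.

(Proof) Suppose that $M$ satisfies $F^*$ and $|M\triangle T_0|\le\eta^2v^2$. Call a cell of $V\times V$ *kept* if its tuple in $T_0$ belongs to $M$. Call $x\in V$ *good* if $(x,y)$ is kept for all but at most $\eta v$ values $y$. At most $\eta v$ values are not good.

Write $x\sim\bar x$ if the two values lie on a common cycle of $\sigma$ in $M$. Additions in $V$ below are modulo $v$. By Lemma 7, every good $x$ satisfies $x\sim x+1$.

Suppose that $x\sim\bar x$, and that $(x,y)$ and $(\bar x,y)$ are kept. By Lemma 7 and (A1), the map $u\mapsto u\oplus y$ sends the cycle of $x$ onto a cycle. Hence $x+y\sim\bar x+y$.

Let $J$ be the set of $e\in\mathbb Z_v$ such that $u\sim u+e$ for all but at most $2\eta v$ values $u\in V$. We have shown that $1\in J$, and that $e\in J$ whenever $x\sim x+e$ for some good $x$ and $x+e$.

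Let $e\in J$. Since $5\eta<1$, there is an $x$ with $x\sim x+e$ such that $x$, $x+e$ and $x+e+1$ are good. Then $x\sim x+e+1$, so $e+1\in J$. Thus $J=\mathbb Z_v$. By averaging, some cycle $C$ of $M$ has $|C\cap V|\ge(1-2\eta)v$.

Choose $y\in C\cap V$ such that $(x,y)$ is kept for all but at most $\eta v$ values $x\in V$. This is possible because at most $\eta v$ values $y$ fail the condition. Some kept cell lies in $C\times\{y\}$. By Lemma 7, all cells of $C\times C$ are present in $M$. Hence $|C|^2\le(1+\eta^2)v^2$, and $|C\setminus V|\le3\eta v$. So $(x,y)$ is kept for all but at most $4\eta v$ values $x\in C$.

Extend $\psi(\cdot,y)$ by 0 outside $V$, and put $Y=\{(x,\psi(x,y)):x\in C\}$. This is half of $C\times\mathbb Z_2$. Consider the transitive action of Lemma 8. If $(x,y)$ is kept, every generator $g$ sends $(x,\psi(x,y))$ to $(gx,\psi(gx,y))\in Y$. Therefore
$$|gY\setminus Y|\le4\eta v<\lambda(1-2\eta)v\le\lambda|Y|$$
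for all $g\in\Sigma$. This contradicts (T). □

**[Lemma 10]** For a sufficiently small constant $p>0$, the $p$-samples of $T_0$ and $T_1$ have total variation distance at most $1/4$.

(Proof) Use the same sampled cells and inactive tuples in both cases. Only the attributes for $b_g$ and $w$ depend on $\tau$ or $\psi$. We represent them by a labeled multigraph on $(V\times V)\cup\{*\}$, and put $\psi(*)=0$.

- The bit $b_g(x,y)$ is an edge from $(x,y)$ to $(gx,y)$ with label $\beta_g(x)$.
- For $x$ on the marked cycle, the bit $w(x,y)$ is an edge with label 0. It joins $(x,\sigma(y))$ to $(x,y)$ if $y\ne0$, and to $*$ if $y=0$.

Each such bit equals $\tau$ times its label plus the values of $\psi$ at the two ends. Call an edge *seen* if a sampled tuple stores its bit.

Suppose that no cycle of seen edges has odd label sum. Then there is a function $\psi_0$ with $\psi_0(*)=0$ such that the label of each seen edge is the sum of $\psi_0$ at its ends. The bijection $\psi\mapsto\psi+\psi_0$ turns the sample for $\tau=0$ into the sample for $\tau=1$. It thus suffices to bound the probability of seeing an odd cycle.

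There is a constant $D$ that bounds the degree of every vertex other than $*$, the number of edges stored in a tuple, and the number of tuples storing an edge. Among any $\ell$ edges, at least $\ell/D^2$ have pairwise disjoint sets of storing tuples. So, for $Dp<1$, all $\ell$ edges are seen with probability at most $\xi^\ell$, where $\xi=(Dp)^{1/D^2}$.

An odd cycle avoiding $*$ projects to an odd closed walk in $V$. It therefore has length $\ell\ge L$. There are at most $nD^\ell$ such cycles of length $\ell$.

An odd cycle through $*$ consists of two edges at $*$ and an odd path, of some length $\ell\ge1$, from $(x_i,\sigma(0))$ to $(x_k,\sigma(0))$ with $1\le i<k\le L$. The arc $x_i,\dots,x_k$ of the marked cycle is even. Together with the projection of the path, it gives an odd closed walk. Hence $\ell+k-i\ge L$, and so $i\le\ell$. There are thus at most $\ell D^\ell$ such paths.

The probability of seeing an odd cycle is at most
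$$\sum_{\ell\ge L}n(D\xi)^\ell+\sum_{\ell\ge1}\ell(D\xi)^\ell.$$
Since $L=\Omega(\ln n)$, this is at most $1/4$ when $p$ is a small constant. □

**[Theorem 5]** For some $\varepsilon>0$, we have $m(F^*,\varepsilon,n)=\Omega(n)$.

(Proof) Combine Lemmas 9, 10 and 1(b). □

## 7 The Classification and Comparison with Earlier Results

A purely existential sentence needs no examples for large $n$. Either it is unsatisfiable, or a bounded number of insertions makes it true. The other prefixes are classified as follows.

**[Theorem 6]** For each prefix containing $\forall$, the bounds in Table 1 hold. In particular, $m(F,\varepsilon,n)=o(n)$ for all sentences with a given prefix and all fixed $\varepsilon>0$ if and only if the prefix has the form $\exists^*\forall^*$ or $\exists^*\forall\exists^*$.

Table 1: The Number of Examples by Prefix

| Prefix | Every sentence, every fixed $\varepsilon$ | Some sentence, some $\varepsilon$ |
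|---|---|---|
| $\exists^l\forall$ | $O(1)$ | — |
| $\exists^l\forall^k$, $k\ge2$ | $O(n^{1-1/k})$ | $\Omega(n^{1-1/k})$ |
| $\exists^l\forall\exists^j$, $j\ge1$ | $O(n/(\ln n)^{c_0/j})$ | $\Omega(n/\ln n)$ |
| all others | at most $n$ | $\Omega(n)$ |

(Proof) The upper bounds are Theorems 1 and 3. Adding unused quantifiers can change the truth of a sentence only on the empty relation. That relation is at relative distance 1 from $T$, so the testing problem for $\varepsilon<1$ is unchanged. Thus Theorems 2 and 4 give the lower bounds in the second and third rows.

Every remaining prefix has at least two universal quantifiers and an existential quantifier after the first of them. It contains $\forall\forall\exists$ or $\forall\exists\forall$ as a subsequence, so Theorem 5 applies. □

For universal sentences, the rate $n^{1-1/k}$ is that of [3, 13]. The lower bound in [3] concerns the algorithm that searches for a counterexample, whereas Table 1 concerns all testers. For a single inclusion dependency, a logarithmic saving is to be expected from support-size estimation [19]. Theorem 3 covers joint witnesses of several tuples, negation and order comparisons, with no bound on how often a value occurs.

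The dense-model testers of [4, 11] do not give our upper bounds. They query tuples of their choice, and they measure error against the number of all possible tuples, so a sparse relation is close to the empty one. The lower bounds of [1, 11, 12] exclude a constant number of queries. In our setting, even a functional dependency needs a growing number of examples, and Theorem 5 excludes every sublinear number.

## 8 Conclusion

We have determined the quantifier prefixes for which every constraint can be tested from a vanishing fraction of a relation, when error is measured by insertions and deletions. Any finite set of universal constraints can be tested in this way, and so can any finite set of inclusion dependencies. A set containing both kinds can require a constant fraction of the tuples.

Several questions remain. The exact power of $\ln n$ for $\exists^*\forall\exists^j$ is not determined. The algorithm of Section 4 is designed only to save examples, and its guarantee needs very large $n$, so an efficient version would be useful. Finally, our classification concerns the hardest sentence of each prefix. It would be interesting to know whether functional and inclusion dependencies alone can force a linear number of examples.

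## References

[1] I. Adler, N. Köhler, and P. Peng. "On testability of first-order properties in bounded-degree graphs and connections to proximity-oblivious testing". arXiv:2304.03810, 2023.

[2] I. Adler, C. Lutz, Q. Manière, M. Przybyłko, and L. Schulze. "Property testing for recursive query languages". arXiv:2609.03908, 2026.

[3] T. Akutsu and A. Takasu. "Inferring approximate functional dependencies from example data". In *AAAI Workshop on Knowledge Discovery in Databases*, 1993.

[4] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. "Efficient testing of large graphs". *Combinatorica*, Vol. 20, 2000.

[5] O. Becker and A. Lubotzky. "Group stability and Property (T)". *Journal of Functional Analysis*, Vol. 278, 2020.

[6] B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[7] M. Blum, M. Luby, and R. Rubinfeld. "Self-testing/correcting with applications to numerical problems". *Journal of Computer and System Sciences*, Vol. 47, 1993.

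[8] B. Bollobás. "On generalized graphs". *Acta Mathematica Academiae Scientiarum Hungaricae*, Vol. 16, 1965.

[9] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[10] H. Chen and Y. Yoshida. "Testability of homomorphism inadmissibility: property testing meets database theory". In *Proceedings of PODS*, 2019.

[11] C. Jordan and T. Zeugmann. "Testable and untestable classes of first-order formulae". *Journal of Computer and System Sciences*, Vol. 78, pp. 1557–1578, 2012.

[12] C. Jordan and T. Zeugmann. "Untestable properties in the Kahr–Moore–Wang class". In *Proceedings of WoLLIC*, 2011.

[13] J. Kivinen and H. Mannila. "The power of sampling in knowledge discovery". In *Proceedings of PODS*, 1994.

[14] C. McDiarmid. "On the method of bounded differences". In *Surveys in Combinatorics*. Cambridge University Press, 1989.

[15] J. Milnor. *Introduction to Algebraic K-Theory*. Princeton University Press, 1971.

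[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu. "Sample complexity of population recovery". In *Proceedings of COLT*, 2017.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] A. A. Razborov. "Bounded arithmetic and lower bounds in Boolean complexity". In *Feasible Mathematics II*. Birkhäuser, 1995.

[19] G. Valiant and P. Valiant. "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". In *Proceedings of STOC*, 2011.
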